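\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\PM}{\mathcal P_M}
\newcommand{\dil}{\mathsf{dil}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\row}[1]{\|#1\|_{2,\max}}
\renewcommand{\hat}{\widehat}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{A Short Proof of Asymptotic Normality for Matrix Completion from Random Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the Berry--Esseen theorem of Duan, Ma, Xia and Xu for linear forms of a low-rank reward matrix observed through noisy one-to-one matchings. We give a short proof for the same estimator, including the convergence of the gradient algorithm that initializes it. The dependence inside a matching is handled by a single exchange of partners, which yields a leave-one-out matrix. A contour integral and a scalar recursion then replace the spectral and algorithmic lemmas of the original argument. The proof also removes the lower bound on the aspect ratio and saves a factor $\sqrt{\log d_2}$ in the first error term.
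\end{abstract}

\section{Introduction}

A platform that repeatedly assigns $d_1$ participants to $d_2\ge d_1$ tasks observes rewards only for the pairs it forms. If the matrix $M$ of expected rewards has low rank, these observations are informative about every other pair as well. The value of a proposed assignment, or the difference in value between two assignments, is a linear form $\inp MQ$. This leads to the question: \emph{How close to Gaussian is the error in estimating $\inp MQ$ from $T$ random matchings?}

\citet{duan} answer it with a Berry--Esseen bound for a debiased and projected estimator. Their proof has three demanding parts. First, the initial estimator must be accurate entry by entry. They show this by following a non-convex iteration together with several sequences of aligning rotations. Second, the low-rank projection must be linearized although the observed entries are dependent. Here they use the projector formula of \citet{xia} and adapt a chain of lemmas from \citet{xy}, to which they refer for the induction over higher orders. Lastly, the error of the initial estimator must be shown to have little effect, for which they build a martingale that exposes a matching one row at a time.

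\subsection{Main contribution}

We prove their main result, Theorem 1 of \citet{duan}, without using any lemma from these three papers. Their companion theorems for random arrivals are not treated here. Apart from textbook facts, we quote two general inequalities for independent random variables: the noncommutative Khintchine inequality and the Berry--Esseen inequality of \citet{cs}. The simplifications are as follows.

\textit{A leave-one-out matrix for matchings}. Deleting a row of a matching does not make the rest independent of that row. Exchanging its partner with that of a uniformly chosen row does. With this observation, a one-line recursion bounds the rows of all powers of the noise. The same bound serves for the spectral initialization and for the final projection.

\textit{Convergence without rotations}. We follow only the components of the iterates orthogonal to the true singular spaces. The signal cancels exactly in these components, and a single number contracts.

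\textit{Second moments in place of martingales}. The effect of the initial estimator and the quadratic part of the projection each involve at most two matchings at a time. For such terms an $L^2$ bound is enough.

\subsection{Related works}

\textit{Inference for matrix completion}. The algorithm and the debiasing scheme originate with \citet{xy}, who treat independent sampling; \citet{cfmy} give another approach in that setting. Estimation from matchings is studied by \citet{tang}. The only earlier proof of the present theorem that we know is that of \citet{duan}, and we keep their third-moment calculation for the linear term. Our view of the iteration as a noisy subspace iteration is in the spirit of \citet{hardt}.

\textit{Entrywise spectral analysis}. Contour expansions are classical \citep{kato}. Reducing entrywise bounds to powers of the noise applied to the signal vectors is done by \citet{ebw}, \citet{xy} and \citet{tv}. The quadratic term of the truncated SVD appears in \citet{vcr}. Leave-one-out arguments for independent entries are developed by \citet{afwz}, and \citet{cly} apply one to the resolvent of the noise.

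\textit{Switchings}. Decoupling one coordinate of a permutation by a random transposition is standard in Stein's method \citep{bolt}. \citet{bky} use switchings to resample the neighbors of a vertex in a random regular graph. Our step is to take the conditional expectation given the switched matchings as the leave-one-out matrix.

\section{The Matching Model}

We write $\|\cdot\|$ for the operator norm, $\row\cdot$ for the largest Euclidean norm of a row, and $\mx\cdot$, $\|\cdot\|_{\ell_1}$ for the entrywise norms. The Hadamard product is $\circ$, and $[A]_r$ is a best rank-$r$ approximation of $A$.

Let $M=U\Lambda V^\top\in\RR^{d_1\times d_2}$ have rank $r$, smallest nonzero singular value $\lambda$ and condition number $\kappa$, where $d_2\ge\max(d_1,2)$. Assume $\row U\le\mu\sqrt{r/d_1}$ and $\row V\le\mu\sqrt{r/d_2}$. In round $t\le T$ we observe $X_t$ and
\[
Y_t=X_t\circ(M+\Xi_t).
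\]
Here $X_t$ is uniform among the $0$--$1$ matrices with exactly one $1$ in each row and at most one in each column. The entries of $\Xi_t$ are i.i.d.\ and centered, with variance $\sigma^2>0$ and $\psi_2$-norm at most $K\sigma$. The rounds are i.i.d., and $\Xi_t$ is independent of $X_t$.

Fix any constant $C_3\ge1$. As in \citet{duan}, $\mu,\kappa,r,K$ are regarded as constants. Thus $c$, $C$ and the constants implied by $\lesssim$ depend only on these and on $C_3$. We abbreviate
\[
d=d_2,\quad \alpha=d_2/d_1,\quad \ell=\log(4d),\quad \Pi_U=I-UU^\top,\quad \Pi_V=I-VV^\top,\quad J=U\Lambda^{-1}V^\top .
\]
By incoherence, the absolute row and column sums of $\Pi_U$ and $\Pi_V$ are at most $1+\mu^2r$, and
\begin{equation}\label{eq:inc}
\mx M\lesssim\lambda/\sqrt{d_1d},\qquad \mx J\lesssim1/(\lambda\sqrt{d_1d}).
\end{equation}

The standing assumptions are those of \citet{duan}: for sufficiently large constants $C_1,C_2$,
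\begin{equation}\label{eq:ass}
T\ge C_1\alpha^2r^2\log^2d,\qquad \lambda/\sigma\ge C_2\sqrt{\alpha rd^2/T}\,\log d,\qquad \mx M/\sigma\le d_1^{C_3}.
\end{equation}
Set
\[
\varepsilon=\frac{\sigma d}{\lambda\sqrt T},\qquad \theta=\frac{\alpha}{\sqrt T}+\sqrt\alpha\,\varepsilon .
\]
The first two assumptions say that $\theta\ell$ is at most a constant, which we may take as small as we wish.

\section{Learning the Reward Matrix}

Let $m=\lceil C_3\log d\rceil$. Split the rounds into two folds, and each fold into batches $\mathcal D_1,\dots,\mathcal D_{2m}$ of size $N_0=T/(4m)$, which as in \citet{duan} is taken to be an integer. Their Algorithm 1, with step size $3/4$, does the following on each fold.

\begin{enumerate}
\item \textbf{Initialization.} Let $\hat U,\hat V$ be the top $r$ singular vectors of $\frac d{N_0}\sum_{t\in\mathcal D_1}Y_t$. Then run steps 2 and 3 for $k=1,\dots,m$.
\item \textbf{Regression.} Let $\hat G$ minimize $\sum_{t\in\mathcal D_{2k}}\fro{Y_t-X_t\circ(\hat UG\hat V^\top)}^2$ over $G\in\RR^{r\times r}$, and put $\hat M^{(k)}=\hat U\hat G\hat V^\top$. If $k=m$, return $\hat M^\init=\hat M^{(m)}$.
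\item \textbf{Gradient step.} With $D=\frac d{N_0}\sum_{t\in\mathcal D_{2k+1}}(Y_t-X_t\circ\hat M^{(k)})$, replace $\hat U,\hat V$ by orthonormal bases of the column spaces of
\[
\widetilde U=\hat U+\tfrac34D\hat V\hat G^{-1},\qquad \widetilde V=\hat V+\tfrac34D^\top\hat U(\hat G^\top)^{-1}.
\]
\end{enumerate}
Their rotation calibration selects particular bases in step 3, and our analysis holds for any choice. If a step is undefined, the output may be arbitrary.

\begin{Proposition}\label{prop}
Assume \eqref{eq:ass}. There are $c,C>0$ such that, whenever $p\ge\ell$ and $\theta\sqrt{p\ell}\le c$,
\[
\PP\Big(\mx{\hat M^\init-M}>C\sigma\sqrt{\alpha p\ell/T}\Big)\le Ce^{-p}.
\]
\end{Proposition}

Taking $p$ to be a multiple of $\ell$ gives the rate in Proposition 1 of \citet{duan}.

\section{Evaluating Linear Forms}

For $f=1,2$, let $\hat M_f^\init$ be the output on fold $f$. The final estimator is
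\[
\hat M=\frac12\sum_{f=1}^2\bigg[\hat M_f^\init+\frac{2d}T\sum_{t\notin\text{fold }f}\big(Y_t-X_t\circ\hat M_f^\init\big)\bigg]_r .
\]
Let $\PM(Q)=Q-\Pi_UQ\Pi_V$, an orthogonal projection, and let $\Phi$ be the standard normal distribution function.

\begin{Theorem}[one-to-one matching]\label{thm}
Assume \eqref{eq:ass}. There is a constant $C_0$ such that, for every $Q$ with $\PM(Q)\ne0$,
\begin{multline*}
\sup_{z\in\RR}\bigg|\PP\bigg(\frac{\inp{\hat M}Q-\inp MQ}{\sigma\fro{\PM(Q)}\sqrt{d_2/T}}\le z\bigg)-\Phi(z)\bigg|\\
\le C_0\Bigg(\sqrt{\frac{r^2\alpha\log^2d_2}T}+\frac\sigma\lambda\sqrt{\frac{r^2d_2^2\log d_2}{Td_1}}\,\frac{\|Q\|_{\ell_1}}{\fro{\PM(Q)}}\Bigg).
\end{multline*}
\end{Theorem}

This contains Theorem 1 of \citet{duan}, which has $\log^3d_2$ in the first term and also assumes $\alpha\ge1+\gamma$ for a constant $\gamma>0$.

\begin{Remark}
The second term has only $\sqrt{\log d_2}$, and the bound has no additive failure probability. The remainder estimates displayed in the proofs of Lemmas 2 and 3 of \citet{duan} carry a full logarithm, and hold outside events of probability polynomial in $1/d_1$. To reach the bound as stated, we treat the quadratic term in $L^2$ and let the confidence level depend on $T$.
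\end{Remark}

\section{Proof Sketch of Theorem \ref{thm}}

Every random error in the procedure has the same form. For a set of $N$ rounds and a matrix $B$ independent of them, define
\begin{equation}\label{eq:Z}
Z(B)=\frac dN\sum_tX_t\circ(B+\Xi_t)-B,\qquad Z^0(B)=\frac dN\sum_tX_t\circ B-B .
\end{equation}
Both are centered. The initialization uses $M+Z(M)$. The gradient step uses $D=B+Z(B)$ with $B=M-\hat M^{(k)}$. The debiased matrix is $M+Z(M-\hat M^\init_f)$.

\emph{Step 1: Powers of the noise.} Write
\[
\dil(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad E=\dil(Z),\qquad \Theta=\begin{pmatrix}U&0\\0&V\end{pmatrix}.
\]
For each index $v$, switching gives a matrix $E_v$ whose $v$-th row vanishes and for which $E-E_v$ is a conditionally centered sum of sparse matrices. Comparing $E^k\Theta$ with $E_v^k\Theta$ bounds the rows of $E^k\Theta$.

\emph{Step 2: Expansion.} Every term in the contour expansion of $[M+Z]_r$ that contributes beyond first order begins with some $E^i\Theta$ and ends with some $\Theta^\top E^j$. Step 1 therefore bounds the series entrywise. It also starts the recursion that proves Proposition \ref{prop}.

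\emph{Step 3: Normal approximation.} The statistic is a sum of independent terms, plus terms involving at most two rounds once a fold is fixed, plus a cubic remainder. The inequality of Chen and Shao handles the first two parts, and Step 2 the third.

\appendix

\section{Proof of the Main Result}\label{app:main}

We first state five lemmas, which are proved in Appendix \ref{app:lemmas}. In Lemmas \ref{lem:conc}, \ref{lem:switch} and \ref{lem:mom}, $B$ is deterministic, $Z=Z(B)$ is formed from $N$ rounds, and $\tau=\sigma+\mx B$. In Lemmas \ref{lem:conc} and \ref{lem:switch} we also take
\[
\ell\le p\le N/\alpha,\qquad \delta=C\tau d\sqrt{p/N},
\]
with $C$ a sufficiently large constant.

\begin{Lemma}\label{lem:conc}
For fixed $H_1\in\RR^{d_1\times r}$ and $H_2\in\RR^{d\times r}$, with probability at least $1-e^{-2p}$,
\[
\|Z\|\le\delta,\qquad \row{ZH_2}\le\delta\row{H_2},\qquad \row{Z^\top H_1}\le\delta\alpha^{-1/2}\row{H_1}.
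\]
The same holds for $Z^0(B)$ with $\tau=\mx B$.
\end{Lemma}

\begin{Lemma}\label{lem:switch}
With probability at least $1-e^{-p}$, the matrix $E=\dil(Z)$ satisfies
\begin{equation}\label{eq:powers}
\|E\|\le\delta\qquad\text{and}\qquad \row{E^k\Theta}\le\delta^k\row\Theta\quad\text{for all }k\ge0 .
\end{equation}
\end{Lemma}

\begin{Lemma}\label{lem:exp}
Let $Z$ be any matrix for which \eqref{eq:powers} holds with some $\delta\le\lambda/16$. Then the top $r$ singular vectors of $M+Z$ satisfy
\[
\row{\Pi_U\hat U}+\row{\Pi_V\hat V}\lesssim\delta/(\lambda\sqrt{d_1}).
\]
Moreover, $[M+Z]_r=M+\PM(Z)+\Gamma(Z,Z)+R$, where $\mx R\lesssim\delta^3/(\lambda^2d_1)$ and
\[
\Gamma(Z,Z')=JZ^\top\Pi_UZ'\Pi_V+\Pi_UZJ^\top Z'\Pi_V+\Pi_UZ\Pi_VZ'^\top J .
\]
\end{Lemma}

\begin{Lemma}\label{lem:mom}
Let $\fro F=1$ and $\mx F\lesssim d_1^{-1/2}$. Then:
\begin{itemize}
\item[(a)] $g=\inp{X_1\circ\Xi_1}F$ is centered, $\EE g^2=\sigma^2/d$, and $\EE|g|^3\lesssim\sqrt\alpha\,(\sigma^2/d)^{3/2}$;
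\item[(b)] $\|\inp{Z^0(B)}F\|_{L^2}\lesssim\mx B\sqrt{d/N}$;
\item[(c)] each entry of $\Gamma(Z,Z)$ has $L^2$ norm $\lesssim\tau^2d^2/(N\lambda\sqrt{d_1d})$.
\end{itemize}
\end{Lemma}

\begin{Lemma}\label{lem:cs}
Let $\chi_1,\dots,\chi_n$ be independent. Let $W=\sum_tg_t(\chi_t)$ have centered summands and variance one, and put $\beta=\sum_t\EE|g_t|^3$. Let $\Delta$ be a sum of square-integrable terms, each depending on at most two of the $\chi_t$. Then for all $z\in\RR$ and $y\ge0$,
\[
|\PP(W\le z)-\Phi(z)|\lesssim\beta,\qquad \PP\big(|W-z|\le|\Delta|+y\big)\lesssim\beta+\|\Delta\|_{L^2}+y .
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm}]
Scale $Q$ so that $F=\PM(Q)$ has $\fro F=1$, and put
\[
s=\sigma\sqrt{d/T}=\lambda\varepsilon/\sqrt d,\qquad \omega=\|Q\|_{\ell_1}/\sqrt{d_1},\qquad \zeta=\ell\sqrt{\alpha/T}+\omega\varepsilon\sqrt\ell .
\]
We must show that $S=\inp{\hat M-M}Q/s$ is within $C\zeta$ of $N(0,1)$ in Kolmogorov distance. Since $\fro{\PM(e_ie_j^\top)}^2\le\|U^\top e_i\|^2+\|V^\top e_j\|^2\lesssim1/d_1$, we have $\omega\gtrsim1$. As $F(i,j)=\inp F{\PM(e_ie_j^\top)}$, we also have $\mx F\lesssim d_1^{-1/2}$.

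Choose the confidence level $p_*=\ell+\log(1/\theta)$. Because $\theta\ell$ is small, so is $\theta p_*$, and
\begin{equation}\label{eq:p}
\theta p_*^{3/2}\lesssim\sqrt\ell,\qquad e^{-p_*}\le\theta/\sqrt\alpha=\sqrt{\alpha/T}+\varepsilon\lesssim\zeta .
\end{equation}

\noindent\textbf{The initial error.}
Let $B_f=M-\hat M_f^\init$ and $x_f=\mx{B_f}/\sigma$. Proposition \ref{prop} applies to every $p\in[\ell,p_*]$. Integrating its tail bound over this range gives
\begin{equation}\label{eq:x}
\PP(x_f>1)\le\EE\min(x_f,1)\lesssim\ell\sqrt{\alpha/T}+e^{-p_*}\lesssim\zeta .
\end{equation}

\noindent\textbf{The decomposition.}
The $f$-th debiased matrix is $M+Z_f$, where $Z_f=Z(B_f)$ is formed from the $N=T/2$ rounds outside fold $f$. Condition on fold $f$ and suppose $x_f\le1$, so that $\tau\le2\sigma$. Lemma \ref{lem:switch} applies with $p=p_*$, since $\alpha p_*/T\le\theta^2p_*$. It gives \eqref{eq:powers} with $\delta/\lambda\lesssim\varepsilon\sqrt{p_*}\le\theta p_*$, so Lemma \ref{lem:exp} applies too. By \eqref{eq:p}, its remainder satisfies
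\[
\frac{|\inp RQ|}s\lesssim\frac{\|Q\|_{\ell_1}\lambda\varepsilon^3p_*^{3/2}}{sd_1}=\omega\sqrt\alpha\,\varepsilon^2p_*^{3/2}\le\omega\varepsilon\,\theta p_*^{3/2}\lesssim\zeta .
\]
Hence, outside an event of probability $O(\zeta)$, we have $|S-W|\le|\Delta_1|+|\Delta_2|+C\zeta$, where
\[
W=\frac d{Ts}\sum_{t=1}^T\inp{X_t\circ\Xi_t}F,\qquad \Delta_f=\frac{\inp{Z^0(B_f)}F+\inp{\Gamma(Z_f,Z_f)}Q}{2s}.
\]
It follows that
\begin{equation}\label{eq:sand}
|\PP(S\le z)-\PP(W\le z)|\le C\zeta+\sum_{f=1}^2\PP\big(|W-z|\le2|\Delta_f|+C\zeta\big).
\end{equation}

\noindent\textbf{Normal approximation.}
By Lemma \ref{lem:mom}(a), $W$ has variance one and $\beta\lesssim\sqrt{\alpha/T}$. Thus $|\PP(W\le z)-\Phi(z)|\lesssim\zeta$.

To bound the $f$-th term of \eqref{eq:sand}, condition again on fold $f$. Then $\sqrt2\,W$ is a constant plus a standardized sum over the other rounds, and $\Delta_f$ is a sum of terms involving at most two of those rounds. If $x_f\le1$, parts (b) and (c) of Lemma \ref{lem:mom} bound the conditional $L^2$ norm of $\Delta_f$ by a constant times
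\[
x_f+\frac{\|Q\|_{\ell_1}\sigma^2d^2}{sT\lambda\sqrt{d_1d}}=x_f+\omega\varepsilon .
\]
By Lemma \ref{lem:cs}, the conditional probability is $\lesssim\zeta+\min(x_f,1)$. This bound is trivial if $x_f>1$. Taking expectations and using \eqref{eq:x} completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop}}

\begin{proof}
Put $a=\sqrt{\alpha p/N_0}$ and $b=(\sigma d/\lambda)\sqrt{p/N_0}$. Then $\sqrt\alpha(a+b)=\theta\sqrt{4mp}\lesssim c$, and in particular $p\le N_0/\alpha$. In Lemmas \ref{lem:conc} and \ref{lem:switch} with $N=N_0$,
\begin{equation}\label{eq:ab}
\mx B\lesssim\lambda x/\sqrt{d_1d}\quad\text{implies}\quad\delta\lesssim\lambda(ax+b).
\end{equation}
Each step uses a fresh batch, so we apply the lemmas conditionally on the earlier batches. We use Lemma \ref{lem:switch} once and Lemma \ref{lem:conc} $O(\ell)$ times, so the total failure probability is $O(e^{-p})$. Measure the current iterate by
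\[
\rho=\max\big(\sqrt{d_1}\row{\Pi_U\hat U},\ \sqrt d\,\row{\Pi_V\hat V}\big),
\]
and let $\rho_k$ be its value at the $k$-th regression.

\medskip\noindent\textbf{Initialization.}
Lemmas \ref{lem:switch} and \ref{lem:exp} with $B=M$ give $\rho_1\lesssim\sqrt\alpha\,\delta/\lambda$. Here $\delta/\lambda\lesssim a+b$ by \eqref{eq:inc} and \eqref{eq:ab}, and also $\delta/\lambda\lesssim d_1^{C_3}b$ by \eqref{eq:ass}. Therefore
\begin{equation}\label{eq:start}
\rho_1\lesssim c\qquad\text{and}\qquad\rho_1\lesssim d^{C_3}b .
\end{equation}

\noindent\textbf{Regression.}
Suppose $\rho\le1/2$. From $\hat U=UU^\top\hat U+\Pi_U\hat U$ we get $\row{\hat U}\lesssim d_1^{-1/2}$, and likewise $\row{\hat V}\lesssim d^{-1/2}$. Since $\|\Pi_U\hat U\|\le\rho$, we have $\|(U^\top\hat U)^{-1}\|\le2$. Hence
\[
U_*:=\hat U(U^\top\hat U)^{-1}=U+\Pi_U\hat U(U^\top\hat U)^{-1}
\]
satisfies $\row{U_*-U}\le2\rho/\sqrt{d_1}$. Define $V_*$ in the same way. Then $B=M-U_*\Lambda V_*^\top$ has $\mx B\lesssim\lambda\rho/\sqrt{d_1d}$, and so $\|B\|\lesssim\lambda\rho$.

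Write $\hat M^{(k)}=U_*\Lambda V_*^\top+\hat UH\hat V^\top$ with $H\in\RR^{r\times r}$. The normal equations read
\[
H+\hat U^\top Z^0(\hat UH\hat V^\top)\hat V=\hat U^\top\big(B+Z(B)\big)\hat V .
\]
Apply Lemma \ref{lem:conc} to $Z^0$ at the $r^2$ matrices $\hat Ue_ie_j^\top\hat V^\top$, whose entries are $O(1/\sqrt{d_1d})$. By linearity, $\|Z^0(\hat UH\hat V^\top)\|\le Ca\|H\|\le\|H\|/2$ for all $H$. Applying the lemma also to $Z(B)$ gives $\|H\|\le2\|B+Z(B)\|\lesssim\lambda(\rho+b)$. Thus
\begin{equation}\label{eq:reg}
\mx{\hat M^{(k)}-M}\lesssim\lambda(\rho+b)/\sqrt{d_1d}.
\end{equation}

\noindent\textbf{Gradient step.}
Suppose $\rho+b$ is below a small constant. Now let $B=M-\hat M^{(k)}$ and $Z=Z(B)$, so that $D=B+Z$. By \eqref{eq:reg}, \eqref{eq:ab} and Lemma \ref{lem:conc},
\[
\|B\|+\|Z\|\lesssim\lambda(\rho+b),\qquad \sqrt{d_1}\row{Z\hat V}+\sqrt d\,\row{Z^\top\hat U}\lesssim\lambda(a\rho+b).
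\]
Weyl's inequality gives $\|\hat G^{-1}\|\le2/\lambda$, and then $\|\widetilde U-\hat U\|\le1/6$. So the new basis is $\widetilde U$ times a matrix of norm at most $6/5$. Since $\Pi_UM=0$, we have $\Pi_UB\hat V\hat G^{-1}=-\Pi_U\hat U$, and therefore
\[
\Pi_U\widetilde U=\tfrac14\Pi_U\hat U+\tfrac34\Pi_UZ\hat V\hat G^{-1}.
\]
The same reasoning applies to $\widetilde V$. As $\Pi_U$ and $\Pi_V$ have bounded absolute row sums,
\[
\rho_{k+1}\le\tfrac65\big(\tfrac14\rho_k+C(a\rho_k+b)\big)\le\tfrac13\rho_k+C'b .
\]

For small $c$, this recursion and \eqref{eq:start} keep every $\rho_k$ of order $c$, which justifies the smallness assumed above. Since $3^{1-m}\le3d^{-C_3}$, they also give $\rho_m\lesssim b$. Finally, \eqref{eq:reg} yields
\[
\mx{\hat M^{(m)}-M}\lesssim\lambda b/\sqrt{d_1d}=\sigma\sqrt{\alpha p/N_0}\lesssim\sigma\sqrt{\alpha p\ell/T}.\qedhere
\]
\end{proof}

\section{Proofs of Technical Lemmas in Appendix \ref{app:main}}\label{app:lemmas}

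The noncommutative Khintchine inequality \citep{lp,buch} states that, for fixed symmetric matrices $A_t$, independent random signs $\epsilon_t$ and $p\ge2$,
\[
\EE\operatorname{tr}\Big|\sum_t\epsilon_tA_t\Big|^p\le(C\sqrt p)^p\operatorname{tr}\Big(\sum_tA_t^2\Big)^{p/2}.
\]
We use it in the usual form obtained by symmetrization and dilation. If $A_t$ are independent random $n_1\times n_2$ matrices with $n_1+n_2\le4d$, and $p\ge\ell$, then
\begin{equation}\label{eq:nck}
\Big\|\sum_t(A_t-\EE A_t)\Big\|_{L^p}\lesssim\sqrt p\,\big\|\mathcal V^{1/2}\big\|_{L^p},\qquad \mathcal V=\Big\|\sum_t\dil(A_t)^2\Big\|\le\sum_t\|A_t\|^2 .
\end{equation}
Here the $L^p$ norm of a matrix is that of its operator norm.

We also need a scalar bound. If $w_1,\dots,w_N$ are independent and $\EE\exp(w_t^2/(C\tau^2))\le1+q$, Markov's inequality gives $\PP\big(\sum_tw_t^2>C\tau^2(qN+x)\big)\le e^{-x}$. Hence
\begin{equation}\label{eq:scalar}
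\Big\|\Big(\sum_tw_t^2\Big)^{1/2}\Big\|_{L^p}\lesssim\tau\sqrt{qN}\qquad\text{for }2\le p\le qN .
\end{equation}
Below, rows and columns are the vertices of a bipartite graph, and $S_t=X_t\circ(B+\Xi_t)$ is a weighted matching. Thus $Z=\frac dN\sum_t(S_t-\EE S_t)$.

\subsection{Proof of Lemma \ref{lem:conc}}
\begin{proof}
Let $w_{t,v}$ be the weight of the edge of $S_t$ at the vertex $v$, or zero if there is none. Then \eqref{eq:scalar} holds for $(w_{t,v})_t$, with $q=1$ if $v$ is a row and $q=1/\alpha$ if $v$ is a column.

Since $S_t$ is a matching, $\dil(S_t)^2$ is diagonal with entries $w_{t,v}^2$. So $\mathcal V=\max_v\sum_tw_{t,v}^2$ for $A_t=S_t$. The maximum costs a factor $(2d)^{1/p}\le e$ in $L^p$, and \eqref{eq:nck} gives $\|Z\|_{L^p}\le e^{-4}\delta$.

For a row $i$ and a column $j$, we have $\|e_i^\top S_tH_2\|\le|w_{t,i}|\row{H_2}$ and $\|e_j^\top S_t^\top H_1\|\le|w_{t,j}|\row{H_1}$. So \eqref{eq:nck} bounds the $L^p$ norm of each row of $ZH_2$ and $Z^\top H_1$ by $e^{-4}$ times the claimed bound. Markov's inequality and a union bound over at most $2d+1\le e^p$ events finish the proof. Nothing changes if $\Xi_t=0$.
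\end{proof}

\subsection{Proof of Lemma \ref{lem:switch}}
\begin{proof}
Append $d-d_1$ zero rows to $B$, $\Xi_t$ and $U$, and extend each $X_t$ to a uniform perfect matching $\pi_t$. This only pads $E$ and $\Theta$ with zeros. Write $\pi_t(v)$ for the partner of $v$.

\medskip\noindent\textbf{Switching.}
Fix a vertex $v$. Draw $u_1,\dots,u_N$ uniformly from the $d$ vertices on the side of $v$, independently of each other and of the data. Obtain $\pi_t'$ from $\pi_t$ by exchanging the partners of $v$ and $u_t$. For each value of $u_t$ this is a bijection of the set of perfect matchings, so $\pi_t'$ is independent of $u_t$. Consequently $\pi_t(v)=\pi_t'(u_t)$ is independent of $\pi_t'$.

Let $\mathcal G$ be generated by all the $\pi_t'$ and all the noise variables on edges not containing $v$. Define
\[
E_v=\EE[E\mid\mathcal G].
\]
Row $v$ of $E$ is centered and independent of $\mathcal G$, so row $v$ of $E_v$ is zero.

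Let $S_t'$ be the matching $\pi_t'$, weighted by $B+\Xi_t$, with its edge at $v$ deleted. It is $\mathcal G$-measurable, so
\[
E-E_v=\frac dN\sum_t\big(D_t-\EE[D_t\mid\mathcal G]\big),\qquad D_t=\dil(S_t-S_t').
\]
The $D_t$ are independent, and remain so given $\mathcal G$. Each $S_t-S_t'$ is supported on at most three edges, whose positions are independent of the noise. The sum $w_t$ of their absolute weights therefore has $\psi_2$-norm $O(\tau)$, and $\|D_tH\|\le2w_t\row H$ for every $H$.

Let $H\in\RR^{2d\times2r}$ be $\mathcal G$-measurable with $\row H\le1$. Apply \eqref{eq:nck} conditionally on $\mathcal G$, take the expectation of the $p$-th power, and use \eqref{eq:scalar} with $q=1$. This gives $\|(E-E_v)H\|_{L^p}\le e^{-4}\delta$. Take for $H$ the normalized matrices $E_v^k\Theta$ with $0\le k<\ell$. There are at most $e^{2p}$ pairs $(v,k)$. Together with Lemma \ref{lem:conc}, we obtain with probability at least $1-2e^{-2p}\ge1-e^{-p}$ that
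\begin{equation}\label{eq:loo}
\|E\|\le\delta,\qquad\|(E-E_v)E_v^k\Theta\|\le\delta\row{E_v^k\Theta}\quad\text{for all }v\text{ and }0\le k<\ell .
\end{equation}

\noindent\textbf{Recursion.}
Let $\gamma_k=\max_v\|(E^k-E_v^k)\Theta\|$ for $k\ge1$. Row $v$ of $E_v^k$ vanishes, so $\row{E^k\Theta}\le\gamma_k$, and hence $\row{E_v^k\Theta}\le2\gamma_k$. By \eqref{eq:loo} and the identity
\[
E^{k+1}-E_v^{k+1}=E(E^k-E_v^k)+(E-E_v)E_v^k,
\]
we have $\gamma_1\le\delta\row\Theta$ and $\gamma_{k+1}\le3\delta\gamma_k$ for $1\le k<\ell$. Thus $\row{E^k\Theta}\le(3\delta)^k\row\Theta$ for $k\le\ell$. For $k>\ell$ the same bound follows from $\|E^k\Theta\|\le\delta^k\sqrt{2d}\,\row\Theta$ and $\sqrt{2d}\le3^k$. Absorb the factor $3$ into $\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exp}}
\begin{proof}
Let $A=\dil(M)$, with pseudoinverse $A^\dagger=\dil(J)$. Let $\Pi=I-\Theta\Theta^\top$ and $h=\row\Theta\lesssim d_1^{-1/2}$. Define $\hat\Theta$ and $\hat\Pi$ in the same way from $\hat U,\hat V$. With $\mathcal R(z)=(zI-A)^{-1}$, put
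\[
I_{\nu,k}=\frac1{2\pi\mathrm i}\oint_{|z|=\lambda/2}z^\nu\,\mathcal R(z)\big(E\mathcal R(z)\big)^k\,\mathrm dz,\qquad\nu=0,1 .
\]
By Weyl's inequality, the eigenvalues of $A+E$ outside the circle are exactly the top $r$ singular values of $M+Z$ and their negatives. On the circle $\|\mathcal R\|\le2/\lambda$. So the Neumann series for $(zI-A-E)^{-1}$ and Cauchy's formula give
\[
\hat\Pi=\sum_{k\ge0}I_{0,k},\qquad \dil\big([M+Z]_r\big)=A+E-\sum_{k\ge0}I_{1,k}.
\]
The only pole inside the circle is at zero, where $\mathcal R(z)=z^{-1}\Pi-A^\dagger+O(z)$. Hence $I_{0,0}=\Pi$, $I_{1,0}=0$, $I_{1,1}=\Pi E\Pi$, and
\[
-I_{1,2}=A^\dagger E\Pi E\Pi+\Pi EA^\dagger E\Pi+\Pi E\Pi EA^\dagger=\dil\big(\Gamma(Z,Z)\big).
\]
This is the claimed expansion, with $\dil(R)=-\sum_{k\ge3}I_{1,k}$.

On the circle, write $\mathcal R(z)=z^{-1}I+\Theta L(z)\Theta^\top$, where $\|L(z)\|\le4/\lambda$. Expand $\mathcal R(E\mathcal R)^k$ into $2^{k+1}$ products. The product $z^{-k-1}E^k$ contributes nothing to $I_{\nu,k}$ when $k>\nu$. Every other product has the form
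\[
E^i\Theta\,L'\,\Theta^\top E^j\qquad\text{with}\qquad\|L'\|\le(4/\lambda)^{k+1}\delta^{k-i-j}.
\]
By \eqref{eq:powers},
\[
\row{I_{0,k}}\le4h(8\delta/\lambda)^k\quad(k\ge1),\qquad \mx{I_{1,k}}\le2\lambda h^2(8\delta/\lambda)^k\quad(k\ge2).
\]
Summing gives $\mx R\lesssim h^2\delta^3/\lambda^2$ and $\row{\hat\Pi-\Pi}\lesssim h\delta/\lambda$. The bound on the singular vectors follows because $\Pi\hat\Theta=(\Pi-\hat\Pi)\hat\Theta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mom}}
\begin{proof}
For every fixed matrix $A$ we have the variance bound of \citet{hoef},
\begin{equation}\label{eq:var}
\operatorname{Var}\inp{X_1}A\le\fro A^2/(d-1).
\end{equation}
To see this, pad to a square as above and subtract the row and column means of $A$. This preserves the variance and does not increase $\fro A$. For the resulting matrix, the diagonal terms of the second moment sum to $\fro A^2/d$ and the cross terms to $\fro A^2/(d(d-1))$.

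(a) Let $\Sigma=\inp{X_1}{F\circ F}$. Then $\EE\Sigma=1/d$, and $\EE\Sigma^2\le d^{-2}+\mx F^2/(d-1)\lesssim\alpha/d^2$ by \eqref{eq:var}. Conditioning on $X_1$ gives $\EE g=0$, $\EE g^2=\sigma^2\EE\Sigma$ and $\EE g^4\lesssim\sigma^4\EE\Sigma^2$. Now use $\EE|g|^3\le(\EE g^2\,\EE g^4)^{1/2}$.

(b) Apply \eqref{eq:var} to $A=B\circ F$ and sum over the independent rounds.

(c) Write $Z=\sum_tZ_t$, where the $Z_t=(dS_t-B)/N$ are independent and centered. Given all the matchings, $Z_t(i,j)$ has $L^4$ norm at most $C\tau(dX_t(i,j)+1)/N$. The matrix of these bounds has row and column sums $O(\tau d/N)$.

Each product in $\Gamma(Z_t,Z_{t'})$ contains exactly one factor $J$ or $J^\top$. Multiplying on either side by a matrix with absolute row and column sums at most $x$ multiplies the max norm by at most $x$. So Minkowski's inequality, Cauchy--Schwarz and \eqref{eq:inc} show that, for all $t,t'$, each entry of $\Gamma(Z_t,Z_{t'})$ has $L^2$ norm at most
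\[
\eta=C(\tau d/N)^2/(\lambda\sqrt{d_1d}).
\]
The $N$ terms with $t=t'$ contribute at most $N\eta$. For $t<t'$, the corresponding entries of $\Gamma(Z_t,Z_{t'})+\Gamma(Z_{t'},Z_t)$ are pairwise orthogonal in $L^2$, so together they contribute at most $2N\eta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cs}}
\begin{proof}
Theorem 2.1 of \citet{cs} gives the following. If $\Psi$ is a function of $\chi_1,\dots,\chi_n$, and each $\Psi_t$ is a function of these variables other than $\chi_t$, then
\[
\sup_z|\PP(W+\Psi\le z)-\Phi(z)|\le6.1\beta+\EE|W\Psi|+\sum_t\EE|g_t(\Psi-\Psi_t)| .
\]
The choice $\Psi=\Psi_t=0$ proves the first claim.

For the second, take $\Psi=\pm(|\Delta|+y)$ and $\Psi_t=\pm(|\EE_t\Delta|+y)$, where $\EE_t$ integrates out $\chi_t$. The orthogonal (Hoeffding) decomposition of $\Delta$ has only components involving at most two variables, so $\sum_t\|\Delta-\EE_t\Delta\|_{L^2}^2\le2\|\Delta\|_{L^2}^2$. By Cauchy--Schwarz, the right side above is at most $6.1\beta+(1+\sqrt2)\|\Delta\|_{L^2}+y$ for either sign. Since $\Phi$ is continuous, the same bound holds with $<z$ in place of $\le z$. Finally,
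\[
\PP\big(|W-z|\le|\Delta|+y\big)=\PP\big(W-|\Delta|-y\le z\big)-\PP\big(W+|\Delta|+y<z\big).\qedhere
\]
\end{proof}

\end{document}
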